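# The Price of Replanning with DESPOT

Claude

*Autonomous unpublished manuscript*

## Abstract

DESPOT plans in a POMDP by fitting a policy tree to $K$ sampled scenarios, with a penalty $\lambda$ per node. If an optimal policy has $N$ nodes, the fitted tree has regret $\tilde O(\sqrt{N/K})$. The agent, however, does not execute this tree. It takes one action, samples new scenarios, and plans again. We determine the regret of what it actually does, up to logarithmic factors. With effective horizon $H$ and the best fixed $\lambda$, the worst-case regret is $\sqrt{N\min(N,H)/K}$. With $\lambda$ tuned for the tree, every plan can be nearly optimal while the agent collects almost nothing. We then give a rule that selects $\lambda$ and the search depth from the current scenarios, at logarithmic overhead. Its regret is $(\sqrt N+\min(d,H))/\sqrt K$, where $d$ is the height of the optimal policy. No black-box planner that remembers only its actions and observations can improve on this rate. Thus replanning from scratch can be polynomially worse than following the first plan, although it uses many more scenarios.

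## 1. Introduction

An online planner for a partially observable Markov decision process (POMDP) searches from its current belief, executes one action, and repeats. DESPOT (Ye, Somani, Hsu, & Lee, 2017) is a widely used planner of this kind. Its guarantee is competitive: it needs few scenarios whenever some *small* policy is good, however large the belief tree may be.

This guarantee concerns the policy tree returned by one call. The agent's behavior is assembled from the first actions of many different trees. *Does the guarantee survive replanning?*

The usual argument for online planners does not apply. It requires accurate estimates of the optimal action values at the beliefs encountered, and regularization deliberately gives up on such estimates. One might still expect replanning to help, since each decision now receives $K$ fresh scenarios.

We show that it can hurt, for two separate reasons. The first is *procrastination*. A branch with few scenarios looks better than it is. The agent pays to reach it, resamples, and finds that the apparent gain has moved one step further away. This defect belongs to the linear size penalty, and we remove it. The second is *forgetting*. A sample can reveal a good sequence of actions even though fresh samples, taken along that sequence, fail to reveal the next action. No choice of objective removes this defect.

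Table 1 gives the resulting rates. The first row is the benchmark set by Ye et al., for which we add a lower bound. The other two rows are the main results.

| Agent | Worst-case regret | Upper bound | Lower bound |
|---|---|---|---|
| Follows its first plan | $\sqrt{N/K}$ | Ye et al.; Thm. 3.1(1) | Thm. 5.2 |
| Replans, best fixed $\lambda$ | $\sqrt{N\min(N,H)/K}$ | Thm. 3.1(2) | Thm. 3.3 |
| Replans, best memoryless rule | $(\sqrt N+\min(d,H))/\sqrt K$ | Thm. 4.1 | Thms. 5.1, 5.2 |

*Table 1. Regret when an optimal policy has size at most $N$ and height at most $d$. Values lie in $[0,1]$. Entries are capped at 1 and omit logarithmic factors. Section 5.3 gives the range of parameters.*

Section 2 fixes the model and reviews earlier work. Section 3 analyzes replanning with a fixed $\lambda$. Section 4 presents the new algorithm, and Section 5 shows that it is optimal. Sections 6 and 7 discuss limitations and conclude. Appendix A contains the proofs.

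## 2. Background

### 2.1 Online POMDP Planning

Consider a finite POMDP with at least two actions, action set $A$, and discount factor $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$. We scale rewards to $[0,1/H]$, so that discounted returns lie in $[0,1]$. A history $h$ of actions and observations determines a belief, an expected reward $R(h,a)$, and observation probabilities $p(z\mid h,a)$. The empty history is $h_0$.

A *scenario* for $h$ is a sequence $\phi=(s_0,\phi_1,\phi_2,\dots)$, where $s_0$ is drawn from the belief at $h$ and the $\phi_t$ are independent and uniform on $[0,1]$. A deterministic simulator $(s_t,z_t)=g(s_{t-1},a_t,\phi_t)$ turns a scenario and an action sequence into a trajectory with the correct law. A DESPOT records the trajectories of $K$ independent scenarios under all action sequences.

Fix a *default policy* $\pi_0$ that maps histories to actions. A *policy tree* $\pi$ at $h$ is either empty, in which case it follows $\pi_0$, or consists of a first action $a$ and a tree $\pi_z$ at each $haz$. The empty tree, also written $\pi_0$, has size and height $0$. Otherwise
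$$|\pi|=1+\sum_z|\pi_z|,\qquad d(\pi)=1+\max_z d(\pi_z).$$
Let $\Pi_h$ be the set of trees at $h$ of height at most $D$. We write $V_{\pi,\phi}$ for the return of $\pi$ under $\phi$, $V_\pi$ for its expectation, and $\hat V_\pi$ for its average over the sampled scenarios.

The DESPOT algorithm computes a *plan*
$$\hat\pi\in\arg\max_{\pi\in\Pi_h}\ \hat V_\pi-\lambda|\pi|. \tag{1}$$
Nodes that no scenario visits can be deleted, so the search may be confined to the DESPOT. Ties are broken by any fixed rule.

The *committed agent* solves (1) at $h_0$ and follows the plan. The *fixed-$\lambda$ agent* solves (1) with fresh scenarios at every step and takes the plan's first action. The latter is the online algorithm of Ye et al., with exact belief updates and with its search run to completion. An agent's *value* is its expected return, averaged also over its scenarios. Its *regret* is the optimal value minus its value.

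Throughout, $c$ denotes a positive absolute constant, $x_+=\max(x,0)$, and
$$L=\ln(4KH|A|),\qquad u=\sqrt{L/K}.$$

### 2.2 Related Work

The closest results are Theorem 3.2 of Ye et al. (2017), its precursor (Somani et al., 2013), and its extension to importance sampling (Luo et al., 2019). They bound the value of one computed tree. We know of no earlier bound in terms of policy size for the replanning agent.

Guarantees under replanning are known for sparse sampling (Kearns, Mansour, & Ng, 2002) and for weighted particle trees (Lim et al., 2023). Both rest on accurate optimal action values. The latter also requires observation likelihoods and a bound on a Rényi divergence. Our bounds need only a simulator and a small good policy at the *initial* belief.

Lecarpentier et al. (2018) and Kong and Indelman (2026) study when replanning can be skipped to save computation. We show that skipping it can improve the statistical rate.

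Our upper bounds use the planning objective as a potential, as in the analysis of rollout (Bertsekas, Tsitsiklis, & Wu, 1997). The new difficulty is that a subtree is evaluated with fewer scenarios than the agent will have on arrival. Without regularization, the expected optimum of a sampled maximization problem *decreases* with the sample size (Mak, Morton, & Wood, 1999), which is the wrong direction for that argument.

Several tools are borrowed. Square-root penalties come from structural risk minimization, and Scott (2005) optimized such penalties on trees through linear ones. Lemma A.1 combines symmetrization with a count in the style of sample compression (Littlestone & Warmuth, 1986). Theorem 5.2 applies the moment-matching method of Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). The tendency of determinized search to postpone decisions was noted in computer bridge (Ginsberg, 2001).

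## 3. Replanning with a Fixed Regularization Constant

Our first result compares the two agents. Part (1) is a version in expectation of the guarantee of Ye et al., included for comparison.

**Theorem 3.1.** *Let $\lambda>0$ and $\pi\in\Pi_{h_0}$.*

1. *The committed agent has value at least* $\displaystyle V_\pi-\lambda|\pi|-\frac{4L}{\lambda K}-\frac1K.$
2. *The fixed-$\lambda$ agent has value at least* $\displaystyle V_\pi-\lambda|\pi|-\frac{9HL}{\lambda K}-\frac1K.$ *If $\lambda\ge4u$, the third term can be omitted.*

Against a policy of size $N\ge1$, the best $\lambda$ gives a loss of $4u\sqrt N+1/K$ in part (1), and $u\min(6\sqrt{NH},4N)+1/K$ in part (2). The size penalty is paid once, but the estimation error is paid at every step.

To see that this repeated payment is real, consider a domain that we call *Waiting Room*. A *terminal of value $v$* is an absorbing state that pays $v/H$ per step. The agent starts in a room and has three actions.

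- LEAVE, the default, pays $1/(2H)$ and leads to a terminal of value $1/2$.
- BET pays $1/(2H)$ and leads to a terminal of value $0$ or $1$, with equal probability.
- WAIT pays $1/(2H)-\delta$ and stays in the room. Here $0<\delta\le1/(2H)$.

The room emits an observation uniform on $\{1,\dots,m\}$, which carries no information. Leaving and betting both have value $1/2$, and each wait wastes $\delta$.

The planner sees something else. Waiting splits the scenarios into $m$ groups, and in about half of them the bet looks favorable. Betting only in those groups appears to gain order $\sqrt{m/K}$. If this exceeds $\delta+\lambda(m+1)$ by a margin, the agent waits. It then faces the same situation again.

**Theorem 3.2.** *Let $H$ be a sufficiently large integer, $K=H^3$, $\lambda=H^{-5/2}$, and $D\ge2$. There is a Waiting Room in which each plan computed in the room has expected value $1/2-O(\ln H/\sqrt H)$, while the fixed-$\lambda$ agent has value at most $He^{-2H}$.*

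This is a sensible $\lambda$ for the committed agent. On every three-action POMDP, it gives vanishing loss against all trees in $\Pi_{h_0}$ of size at most $H^2$. Moreover, the optimal policy in Waiting Room has size zero.

A larger $\lambda$ stops the waiting, but it also suppresses useful branching. The next result shows that tuning $\lambda$ separately for each domain cannot resolve the conflict.

**Theorem 3.3.** *Let $|A|,N,D\ge3$ and $K\ge2^{13}\ln(2H)$. There is a POMDP with an optimal policy of size at most $N$ and height $3$ on which, for every simulator $g$ and every $\lambda\ge0$, the fixed-$\lambda$ agent has regret at least*
$$c\min\Bigl\{1,\ \sqrt{NH/K},\ N/\sqrt{K\ln(2H)}\Bigr\}.$$

For $N\ge H\ln(2H)$, replanning therefore multiplies the required number of scenarios by $H$, up to logarithms.

## 4. Online Planning with Adaptive Regularization

A tree of size $j$ can overfit by about $u\sqrt j$. The penalty $\lambda j$ covers this only when $j$ is large, and Waiting Room exploits the sizes left uncovered. We let the planner choose $\lambda$ afresh at each step, but charge it for choosing a small value.

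### 4.1 The Objective

Put $H_k=\sum_{t<k}\gamma^t\le\min(k,H)$, and define
$$\psi(x)=\inf_{\lambda\in\{2^j:\,j\in\mathbb Z\}}\Bigl(\lambda Kx+\frac{32L}{\lambda K}\Bigr). \tag{2}$$
At every step, the *adaptive agent* draws fresh scenarios and takes the first action of a tree maximizing
$$\hat V_\pi-\psi(|\pi|/K)-2uH_{d(\pi)}. \tag{3}$$
The first penalty is of order $u\sqrt{|\pi|}$. The second pays in advance for the noise in each decision that will have to be made again.

The function $\psi$ is concave and nondecreasing, with $\psi(0)=0$. For $x>0$ the infimum is attained. Comparing a minimizer $\lambda$ with $2\lambda$ and $\lambda/2$ shows that $y=\lambda K\sqrt{x/L}$ lies in $[4,8]$. Since $\psi(x)=(y+32/y)\sqrt{Lx}$, we obtain
$$4\sqrt{Lx}\le\lambda Kx\le8\sqrt{Lx},\qquad \psi(x)\le12\sqrt{Lx}. \tag{4}$$

### 4.2 Dynamic Programming

Let $\nu_{\lambda,k}$ be the optimum of (1) over trees of height at most $k$, and let $\Lambda$ be the set of powers of two in $[32u^2,8u]$. Suppose that a nonempty tree beats the empty tree in (3). Its minimizer in (2) is at most $8u$ by (4), and exceeds $32u^2$ because its penalty is below $1$. It therefore suffices to compare $\hat V_{\pi_0}$ with
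$$\max_{\lambda\in\Lambda,\ 1\le k\le D}\Bigl\{\nu_{\lambda,k}-\frac{32L}{\lambda K}-2uH_k\Bigr\}. \tag{5}$$

For each $\lambda$, one pass of the dynamic program of Ye et al. (2017, Section 4.1) gives all the $\nu_{\lambda,k}$, if each node stores a value for every remaining depth. There are at most $K|A|^t$ nodes at depth $t$, so a pass takes time
$$O\Bigl(\sum_{t\le D}K|A|^t(D-t+1)\Bigr)=O(|A|^DK).$$
This matches the original bound, and there are $|\Lambda|=O(\log K)$ passes. Appendix B gives the pseudocode.

### 4.3 Analysis

We analyze both replanning agents together. For $1\le n\le K$ scenarios at $h$, define
$$J_n(\pi)=\hat V_\pi-\psi(|\pi|/n)-\sigma H_{d(\pi)},\qquad G_n(h)=\mathbb E\max_{\pi\in\Pi_h}J_n(\pi).$$
Both agents maximize $J_K$. Their parameters, together with a charge $\theta$ that every nonempty tree pays at its root, are as follows.

- Fixed $\lambda$: $\psi(x)=\lambda Kx$, $\sigma=0$, and $\theta=\lambda$.
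- Adaptive: $\psi$ is given by (2), and $\sigma=\theta=2u$.

The quantity $G_n(h)$ is the promise attached to a future history that receives $n$ scenarios. The quantity $G_K(h)$ is the promise that remains on arrival. The first lemma bounds the disappointment.

**Lemma 4.1.** *For all $h$ and $1\le n\le K$, we have $G_n(h)\le G_K(h)+\omega$, where*

1. *$\omega=u/2$ for the adaptive agent, and for fixed $\lambda\ge4u$;*
2. *$\omega=u/2+8u^2/\lambda$ for any fixed $\lambda>0$.*

The proof adds one scenario at a time. The expected optimum grows, up to a negligible error, whenever the size of a tree times its *marginal* penalty covers its estimation error. The second lemma converts promises into reward.

**Lemma 4.2.** *With $\omega$ as in Lemma 4.1, the agent has value at least*
$$G_K(h_0)-H\bigl(\tfrac32u+\omega-\theta\bigr)_+-1/K.$$

For the adaptive agent the middle term vanishes. In expectation it collects everything that its first plan promised, up to $1/K$.

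**Theorem 4.1.** *On every POMDP, and for every $\pi\in\Pi_{h_0}$, the adaptive agent has value at least*
$$V_\pi-\Bigl(12\sqrt{|\pi|}+2\min\{d(\pi),H\}\Bigr)\sqrt{\frac{\ln(4KH|A|)}{K}}-\frac1K.$$

The agent is told neither the size nor the height of $\pi$. It matches the committed rate whenever $|\pi|\ge\min\{d(\pi),H\}^2$. Taking $\pi=\pi_0$ shows that it never falls more than $1/K$ below its default policy.

## 5. Limits of Replanning

We now allow arbitrary rules. A *black-box agent* receives, at each step, its history and the complete record of $K$ fresh scenarios: the states, observations, and rewards under every action sequence. It may use unlimited computation and fresh randomness. It has no other access to the transition probabilities, the simulator, or the simulator's random numbers.

Besides its history, the agent carries one of $M$ memory states between steps. It is *memoryless* if $M=1$. Both replanning agents above are memoryless. The domains below use a constant default action.

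### 5.1 Streak

In *Streak*, the agent makes a sequence of choices and receives no information. Each choice has one correct answer, which may depend on the earlier choices. At the end, the agent wins with probability $1/4+\delta j$, where $j$ is the length of its *final* run of correct answers.

After a mistake, the next correct answer affects just one of the remaining action sequences, and only by $\delta$. For $\delta$ of order $1/\sqrt K$, a fresh DESPOT cannot find it, so a memoryless agent never starts a run. A single DESPOT nevertheless reveals an entire sequence with a long run, because such a sequence stands far above a typical one.

**Theorem 5.1.** *Let $1\le d\le H$ be an integer, and put $r=\lceil4\ln(2dM)/\ln|A|\rceil$. For every black-box agent with $M$ memory states, there is a POMDP with a simulator, a single observation, and an optimal policy of size and height at most $d$, on which the regret is at least*
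$$\frac1{32}\min\Bigl\{1,\ \lfloor d/r\rfloor\sqrt{\ln|A|/K}\Bigr\}.$$

On the same POMDPs, the committed agent with $D=d$ and a suitable $\lambda$ has regret at most $4\sqrt{dL/K}+1/K$. The gap between $d$ and $\sqrt d$ persists, up to logarithms, for agents with polylogarithmically many bits of memory.

### 5.2 Doors

An online agent needs only one good action at a time, so it might hope to avoid the term $\sqrt N$. In *Doors*, it must first decide whether to give up a sure reward to visit a random door, where it may place a bet. This one decision is nearly as hard as learning what to do at every door.

**Theorem 5.2.** *There is an absolute constant $N_0$ such that the following holds for $N\ge N_0$. For every black-box agent, even with unlimited memory, there is a POMDP with an optimal policy of size at most $N$ and height at most $2$ on which the regret is at least*
$$c\min\Bigl\{1/\ln N,\ \sqrt{N/(K\ln N)}\Bigr\}.$$

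### 5.3 Comparison

Let $|A|\ge3$, $N\ge N_0$, $3\le d\le\min(N,D)$, and $K\ge2^{13}\ln(2H)$. Apply Theorem 5.1 with $M=1$ and height $\min(d,\lfloor H\rfloor)$. Its bound is vacuous only when this height is below an absolute constant, and then Theorem 5.2 suffices. Together with Theorems 3.1, 3.3, and 4.1, these bounds establish every row of Table 1, up to factors polylogarithmic in $K$, $H$, $|A|$, and $N$.

## 6. Discussion

The upper bounds extend to anytime search. If each call stops within $\epsilon_0$ of the optimum of its objective, the proof of Lemma 4.2 loses a further $H\epsilon_0$. Theorems 3.2 and 3.3 concern completed searches, and a search that stops early may happen to miss the overfitted plan.

We assume that scenarios come from the exact belief, as do the sampling bounds of Ye et al. We also assume that the default policy depends only on the history. Particle-filter error and defaults that inspect the sampled states are not covered. The lower bounds of Section 5 count scenarios, and they do not apply to agents that read the model or make additional simulator queries.

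All results concern the worst case. The constants are conservative, and we have run no experiments. The exact trade-off between memory and regret, between the memoryless and committed extremes, remains open.

## 7. Conclusions

A guarantee for each plan need not be a guarantee for the agent that keeps making them. With a fixed regularization constant, replanning costs DESPOT a factor of $\sqrt{\min(N,H)}$ in worst-case regret. Selecting the constant and the depth at each step replaces this factor by an additive term of $\min(d,H)/\sqrt K$. Up to logarithms, every memoryless black-box planner must pay that term.

## Appendix A. Proofs

We use McDiarmid's inequality in the following form. If changing one of $K$ independent inputs changes $f$ by at most $b/K$, then each tail of $f-\mathbb Ef$ at distance $t$ has probability at most $\exp(-2Kt^2/b^2)$.

Put $\eta=4e^{-L}\le1/(4K)$. Both $\eta$ and $\eta\ln K$ are at most $u/2$. For every $\pi\in\Pi_h$,
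$$G_K(h)\ge\mathbb EJ_K(\pi)=V_\pi-\psi(|\pi|/K)-\sigma H_{d(\pi)}. \tag{6}$$
In particular, $V_{\pi_0}(h)\le G_K(h)\le1$.

**Lemma A.1.** *For any $h$ and $1\le n\le K$ scenarios,*
$$\mathbb E\max_{\pi\in\Pi_h}\Bigl[\hat V_\pi-V_\pi-4\sqrt{L|\pi|/n}\Bigr]\le\eta.$$

**Proof.** Let $\phi^{(1)},\dots,\phi^{(2n)}$ be independent scenarios and let $\varepsilon_i$ be independent uniform signs. By symmetrization, the left side is at most $\mathbb E\max_\pi[W_\pi-4\sqrt{L|\pi|/n}]$, where
$$W_\pi=\frac1n\sum_{i\le n}\varepsilon_i\bigl(V_{\pi,\phi^{(i)}}-V_{\pi,\phi^{(n+i)}}\bigr).$$

Condition on the scenarios. Deleting unvisited nodes preserves $W_\pi$ and lowers the penalty, so consider only trees whose nodes are all visited. Such a tree of size $j$ can be grown in $j$ moves. Each move names a scenario, follows it to the first history outside the current tree, and places a node there with a named action. Hence there are at most $(2n|A|)^j\le e^{jL}$ such trees.

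For each of them, $W_\pi-W_{\pi_0}$ is an average of independent signs with coefficients in $[-2,2]$. It is at most $2$, and by Hoeffding's inequality it exceeds $4\sqrt{Lj/n}$ with probability at most $e^{-2jL}$. The maximum is at most
$$W_{\pi_0}+\sum_{\pi\ne\pi_0}\Bigl(W_\pi-W_{\pi_0}-4\sqrt{L|\pi|/n}\Bigr)_+,$$
whose expectation is at most $2\sum_{j\ge1}e^{-jL}\le\eta$. $\square$

### Proof of Lemma 4.1

For $x>0$, let $\beta(x)=\lambda K$, where $\lambda$ is the fixed constant or a minimizer in (2). This is a supergradient of $\psi$ at $x$. Put $\beta(0)=0$. For $x=0$ and all $x\ge1/K$,
$$x\beta(x)\ge4\sqrt{Lx}-\kappa. \tag{7}$$
In case (1) this holds with $\kappa=0$, by (4) or by $\lambda\ge4u$. In case (2) it holds with $\kappa=4u^2/\lambda$, by the AM–GM inequality.

Let $n<K$, let $\hat\pi$ maximize $J_n$, and put $x=|\hat\pi|/n$. Concavity gives
$$(n+1)\,\psi\Bigl(\frac{nx}{n+1}\Bigr)\le(n+1)\psi(x)-x\beta(x).$$
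Add one independent scenario and keep the tree $\hat\pi$. Conditional on the first $n$ scenarios, the expectation of $(n+1)J_{n+1}(\hat\pi)$ is at least
$$(n+1)J_n(\hat\pi)-\bigl(\hat V_{\hat\pi}-V_{\hat\pi}-x\beta(x)\bigr),$$
where $\hat V$ refers to the first $n$ scenarios. By (7) and Lemma A.1,
$$G_{n+1}(h)\ge G_n(h)-\frac{\kappa+\eta}{n+1}.$$
Summing gives $G_n(h)\le G_K(h)+(\kappa+\eta)\ln(K/n)$. This proves case (1), and case (2) for $n\ge K/2$.

In case (2) with $n<K/2$, put $x=|\pi|/n$ for an arbitrary tree $\pi$. Then $4\sqrt{Lx}\le\lambda Kx/2+8u^2/\lambda$ and $\lambda Kx/2\ge\lambda|\pi|$. Lemma A.1 and (6) give
$$G_n(h)\le\eta+\frac{8u^2}\lambda+\max_\pi\bigl(V_\pi-\lambda|\pi|\bigr)\le\eta+\frac{8u^2}\lambda+G_K(h).\qquad\square$$

### Proof of Lemma 4.2

Fix $h$ and put
$$Q(a)=R(h,a)+\gamma\sum_zp(z\mid h,a)\,G_K(haz).$$
Let $Y_a$ be the maximum of $J_K$ over nonempty trees with first action $a$, and let $Y_0=\hat V_{\pi_0}$. By (6), $\mathbb EY_0\le Q(\pi_0(h))$.

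We first bound $\mathbb EY_a$. Let $n_z$ count the scenarios that produce $z$ after $a$, and let sums range over $n_z>0$. Every nonempty tree with first action $a$ satisfies
$$\psi\Bigl(\frac{|\pi|}K\Bigr)+\sigma H_{d(\pi)}\ \ge\ \theta+\gamma\sum_z\frac{n_z}K\Bigl[\psi\Bigl(\frac{|\pi_z|}{n_z}\Bigr)+\sigma H_{d(\pi_z)}\Bigr].$$
For fixed $\lambda$, this follows from $|\pi|\ge1+\sum_z|\pi_z|$. For the adaptive agent, it follows from Jensen's inequality, the monotonicity and nonnegativity of $\psi$, and $H_{d(\pi)}\ge1+\gamma H_{d(\pi_z)}$. Writing $\hat R_a$ for the average immediate reward, we obtain
$$Y_a\le\hat R_a-\theta+\gamma\sum_z\frac{n_z}K\max_{\pi'\in\Pi_{haz}}J_{n_z}(\pi').$$
Given the $K$ observations, the continuations of the scenarios in group $z$ are $n_z$ independent scenarios for $haz$. Lemma 4.1 thus yields
$$\mathbb EY_a\le Q(a)+\omega-\theta.$$

Next we account for the choice of the first action. Put $\xi_a=(Y_a-Y_0)-\mathbb E(Y_a-Y_0)$. Changing one scenario changes $\xi_a$ by at most $2/K$. With $t=3u/2$,
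$$\mathbb E(\xi_a-t)_+\le\int_t^\infty e^{-Ky^2/2}\,dy\le\frac{e^{-Kt^2/2}}{Kt}\le e^{-L}.$$
Let $\hat a$ be the action taken. The maximum of $J_K$ equals $Y_0$ if the plan is empty, and $Y_{\hat a}$ otherwise. In both cases,
$$\max_\pi J_K(\pi)\le Q(\hat a)+(t+\omega-\theta)_++(Y_0-\mathbb EY_0)+\sum_a(\xi_a-t)_+.$$
Since $|A|e^{-L}\le1/(KH)$, taking expectations gives
$$G_K(h)\le\mathbb EQ(\hat a)+(t+\omega-\theta)_++\frac1{KH}. \tag{8}$$

The scenarios are independent of the true state given the history. So $\mathbb EQ(\hat a)$ is the agent's expected immediate reward plus $\gamma$ times the expected value of $G_K$ at its next history. Apply (8) at step $i$, multiply by $\gamma^i$, take expectations, and sum over $i\ge0$. As $G_K$ is bounded, the sum telescopes to the claim. $\square$

### Proof of Theorems 3.1 and 4.1

For Theorem 3.1(1), we have $4\sqrt{L|\hat\pi|/K}\le\lambda|\hat\pi|+4u^2/\lambda$. Lemma A.1 then gives $\mathbb EV_{\hat\pi}\ge G_K(h_0)-4u^2/\lambda-\eta$, and (6) completes the proof.

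For the other claims, combine Lemmas 4.1 and 4.2 with (6). It remains to evaluate $\frac32u+\omega-\theta$.

- For any fixed $\lambda>0$, it equals $2u-\lambda+8u^2/\lambda\le9u^2/\lambda$.
- For fixed $\lambda\ge4u$, it can be taken to be $2u-\lambda<0$.
- For the adaptive agent it is $0$, and $\psi(|\pi|/K)\le12u\sqrt{|\pi|}$ by (4). $\square$

### Proof of Theorems 3.2 and 3.3

In the following domains, states other than the room emit their own names. Any actions beyond the three named ones behave like LEAVE.

**Lemma A.2.** *In Waiting Room, let $D\ge2$, $m\le K$, and $q=\sqrt{m/K}$. If $\delta\le q/256$ and $\lambda\le q/(512m)$, then at each step in the room the fixed-$\lambda$ agent waits with probability at least $1-2\exp(-m/2^{13})$.*

**Proof.** Simulate WAIT followed by BET. Scenario $i$ gives a uniform observation $z_i$ and an independent uniform sign $x_i$, equal to $+1$ if the bet is won. Put
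$$U_z=\sum_{i:\,z_i=z}x_i,\qquad \Gamma=\frac1{2K}\sum_z(U_z)_+.$$
The tree that waits and then bets exactly when $U_z>0$ has size at most $2m$ and empirical value $1/2-\delta+\gamma^2\Gamma$.

With $\mu=K/m\ge1$, we have $\mathbb EU_z^2=\mu$ and $\mathbb EU_z^4\le\mu+3\mu^2\le4\mu^2$. Hölder's inequality gives
$$\mathbb E|U_z|\ge(\mathbb EU_z^2)^{3/2}/(\mathbb EU_z^4)^{1/2}\ge\sqrt\mu/2.$$
By symmetry, $\mathbb E\Gamma\ge q/8$. One scenario changes $\Gamma$ by at most $1/K$, so $\Gamma>q/16$ except with probability $e^{-m/128}$. On that event the tree's objective exceeds
$$\frac12-\frac q{256}+\frac q{64}-\frac q{256}=\frac12+\frac q{128}.$$

A tree that leaves at once has objective at most $1/2$. All trees that bet at once have the same empirical value. By Hoeffding's inequality, it exceeds $1/2+q/128$ with probability at most $\exp(-m/2^{13})$. A union bound finishes the proof. $\square$

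**Proof of Theorem 3.2.** Take $m=2^{14}H$ and $\delta=1/(2H)$. Then $q=128/H$, $\delta=q/256$, and $q/(512m)=2^{-16}H^{-2}$, so Lemma A.2 applies for large $H$. Waiting pays nothing. The agent first stops waiting at time $i$ with probability at most $2e^{-2H}$, and then earns $\gamma^i/2$ in expectation. Its value is thus at most $He^{-2H}$. The claim about the plans is Theorem 3.1(1) with $\pi=\pi_0$. $\square$

**Proof of Theorem 3.3.** We may assume $N\le K$, since for $N\ge K$ the minimum in the statement equals $1$. Set
$$m=\bigl\lceil\max\{N/H,\ 2^{13}\ln(2H)\}\bigr\rceil\le K,\qquad q=\sqrt{m/K},\qquad \lambda_0=\frac q{512m},$$
$$\delta=\min\Bigl\{\frac q{256},\frac1{2H}\Bigr\},\qquad k=N-2,\qquad y=\min\Bigl\{1,\frac{k\lambda_0}2\Bigr\}.$$

From the start state, every action leads with equal probability to this Waiting Room or to a *gate*. At the gate, BET leads to one of $k$ doors chosen uniformly, and other actions lead to a terminal of value $\gamma y/2$. At a door, BET leads to a terminal of value $y$, and other actions lead to one of value $0$. The start state, gate, and doors pay nothing. An optimal policy leaves the room and bets at the gate and at every door. It has size $k+2=N$ and height $3$.

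Suppose that $\lambda\le\lambda_0$. By Lemma A.2, the agent waits with probability at least $1-1/H=\gamma$ at each step in the room. Its regret from the room is at least
$$\delta\sum_{i\ge0}\gamma^i\gamma^{i+1}=\frac{\delta H\gamma}{1+\gamma}\ge\frac{\delta H}3.$$

Suppose that $\lambda>\lambda_0$, and consider the plan made at the gate. Let $n_j$ scenarios reach door $j$. The empty tree has objective $\gamma^2y/2$. A tree that begins with BET has objective at most $\gamma^2F$, where $F=\sum_j(yn_j/K-\lambda)_+$. Using $(x-\lambda)_+\le x^2/(4\lambda)$ and $k\le K$,
$$\mathbb EF\le\frac{y^2}{4\lambda}\Bigl(\frac1k+\frac1K\Bigr)\le\frac{y^2}{2k\lambda}\le\frac y4.$$
By Markov's inequality, the agent bets at the gate with probability at most $1/2$. Its regret from the gate is at least $\gamma^2y/4\ge y/16$.

For every $\lambda$, the regret from the start is therefore at least $\frac\gamma2\min\{\delta H/3,\ y/16\}$. Finally,
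$$Hq\ge\sqrt{NH/K},\qquad k\lambda_0=\frac{k}{512\sqrt{mK}}\ge c\min\Bigl\{\sqrt{NH/K},\ \frac N{\sqrt{K\ln(2H)}}\Bigr\}.\qquad\square$$

### Proof of Theorem 5.1

Let $B=\lfloor d/r\rfloor$, which we may assume is positive, and put
$$\delta=\min\Bigl\{\frac1{2B},\ \frac14\sqrt{\frac{\ln|A|}K}\Bigr\}.$$
A *block* is a word in $A^r$. A *labeling* assigns a block $\ell(v)$ to every sequence $v$ of fewer than $B$ blocks. In a sequence $w=(w_1,\dots,w_B)$, block $j$ is *correct* if $w_j=\ell(w_1,\dots,w_{j-1})$. Let $\operatorname{run}(w)$ count the consecutive correct blocks at the end of $w$, and put
$$p(w)=\tfrac14+\delta\operatorname{run}(w)\in[\tfrac14,\tfrac34].$$

The state of the POMDP is the word of actions played so far, and it pays nothing. The action that completes $w$ leads to a terminal of value $1$ with probability $p(w)$, and to one of value $0$ otherwise. The simulator splits the digits of its random number into independent uniform variables, one for each $w$. A scenario thus reveals exactly one independent Bernoulli$(p(w))$ outcome for each $w$ extending the current word.

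We choose the labels from the longest sequences to the shortest. Let $v$ have $j$ blocks, and for $w$ extending $v$ define
$$p_v(w)=\tfrac14+\delta\min\{\operatorname{run}(w),\ B-j-1\}.$$
This table depends only on labels of proper extensions of $v$, which are already fixed. Start the agent at history $v$ in memory state $\mu$, and run it for $r$ steps with outcomes drawn from $p_v$. Let $P^0_\mu$ be the law of the block it plays. By averaging, we can choose $\ell(v)$ so that
$$\sum_\mu P^0_\mu(\ell(v))\le M|A|^{-r}.$$

Now run the agent in the resulting POMDP. Suppose it reaches $v$, where $v$ is empty or ends in an incorrect block. Among the extensions of $v$, the tables $p$ and $p_v$ differ at exactly one word, the one whose remaining blocks are all correct. They differ there by $\delta$.

The agent's next $r$ records are determined by its actions and $rK$ fresh copies of the outcome vector. The $\chi^2$-divergence between the laws of these copies under $p$ and $p_v$ satisfies
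$$1+\chi^2\le\bigl(1+\tfrac{16}3\delta^2\bigr)^{rK}\le|A|^{r/2}.$$
By Cauchy–Schwarz, whatever its memory state, the agent plays $\ell(v)$ with probability at most
$$\sqrt{M|A|^{-r}\cdot|A|^{r/2}}=\sqrt M\,|A|^{-r/4}\le\frac1{2d}.$$

A union bound over the position of the first correct block shows that, with probability at least $1/2$, no block is correct. The optimal policy plays all blocks correctly and has size and height $rB\le d$. Since $\gamma^{rB}\ge\gamma^H\ge1/4$, the regret is at least $B\delta/8$, which gives the claim. $\square$

### Proof of Theorem 5.2

We use Lemma 1 of Cai and Low (2011), together with Bernstein's theorem that the best uniform approximation of $|t|$ on $[-1,1]$ by polynomials of degree $m$ has error of order $1/m$. They give the following statement. For every even $m\ge2$, there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $m$, such that $\tau_i=\int t_+\,d\nu_i$ satisfy $\Delta:=\tau_1-\tau_0\ge c/m$.

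Put $k=N-1$, let $m$ be the least even integer with $m\ge\ln(4k)$, and set
$$\rho=\min\Bigl\{1,\sqrt{\frac{mk}{e^3K}}\Bigr\},\qquad v=\frac12+\frac{\rho(\tau_0+\tau_1)}4.$$
The agent starts at a gate. There BET leads to one of $k$ observed doors chosen uniformly, and other actions lead to a terminal of value $\gamma v$. At door $j$, BET leads to a terminal of value $1$ with probability $(1+\rho t_j)/2$, and to one of value $0$ otherwise. Other actions lead to a terminal of value $1/2$. Only terminals pay.

Some optimal policy has size at most $N$ and height at most $2$. Betting at the gate has optimal value $\gamma^2(1+\rho T)/2$, where $T=\frac1k\sum_j(t_j)_+$. The other actions have value $\gamma^2v$.

Choose $i\in\{0,1\}$ uniformly and draw the $t_j$ independently from $\nu_i$. The first DESPOT reveals a door and a bet outcome for each scenario. Condition on the doors, whose law does not depend on $i$. Outcomes at different doors are then independent given $i$. At a door with $n$ scenarios, the outcomes $x\in\{\pm1\}^n$ have density
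$$\sum_{I\subseteq\{1,\dots,n\}}\rho^{|I|}\Bigl(\int t^{|I|}d\nu_i\Bigr)\prod_{l\in I}x_l$$
with respect to the uniform measure. By Cauchy–Schwarz and Parseval's identity, the squared total variation distance between the two laws is at most $\sum_{l>m}\binom nl\rho^{2l}$.

Since $n$ is Binomial$(K,1/k)$, we have $\mathbb E\binom nl\le(eK/(kl))^l$. The expected squared distance is thus at most $\sum_{l>m}e^{-2l}\le e^{-2m}$. Summing the distances over the doors, the two laws of the first DESPOT are within total variation $ke^{-m}\le1/4$.

Call the first action *wrong* if it is BET when $i=0$, or is not BET when $i=1$. It is wrong with probability at least $3/8$. By Hoeffding's inequality, $|T-\tau_i|>\Delta/4$ has probability at most $2e^{-k\Delta^2/8}$, which is below $1/8$ for $N\ge N_0$. Outside that event, a wrong action costs at least $\gamma^2\rho\Delta/8$.

The average regret is therefore at least $\gamma^2\rho\Delta/32\ge c\rho/m$, and some choice of $(t_j)$ attains this. As $m$ is of order $\ln N$, the claim follows. $\square$

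## Appendix B. Pseudocode for the Adaptive Agent

**Input:** $K$, $D$, $\gamma$, the default policy $\pi_0$, and the simulator.

1. Set $h\leftarrow h_0$, and let $\Lambda$ be the powers of two in $[32u^2,8u]$.
2. Sample $K$ scenarios for $h$ and build their DESPOT of height $D$.
3. For each $\lambda\in\Lambda$, compute $\nu_{\lambda,1},\dots,\nu_{\lambda,D}$ by dynamic programming.
4. If $\Lambda$ is empty or (5) is at most $\hat V_{\pi_0}$, set $a\leftarrow\pi_0(h)$. Otherwise, let $a$ be the first action of a tree attaining (5).
5. Take action $a$, observe $z$, set $h\leftarrow haz$, and return to step 2.
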